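# On the Finite Scheduling Memory of the Kalman Gain for LPV-SS Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Kalman gain of a linear parameter-varying (LPV) state-space (SS) representation generally depends on the entire past of the scheduling signal. We ask when a finite window of that past determines the gain exactly, and how long the shortest such window can be. The system has $n$ states and nonsingular measurement noise. Firstly, if the scheduling set is convex with nonempty interior and the dependence is analytic, for instance affine, then this memory is either infinite or at most $n-1$, and the bound is attained. Secondly, for arbitrary static dependence, a finite memory is less than $16^n$, and exponential growth does occur. A switched system can have memory exactly $2^{n-1}-1$, and two modes and one output suffice for a finite memory of at least $2^k-3$ with $3k+1$ states. Finally, for switched systems with rational data and zero initial state, deciding whether the memory is finite is PSPACE-complete.

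## I. Introduction

The innovation form is the noise model behind much of state-space identification. For *linear time-invariant* (LTI) systems its gain is asymptotically constant under standard conditions [2], and exact convergence in finitely many steps has been studied through the constant directions of the Riccati equation [3], [4]. For *linear parameter-varying* (LPV) systems, Cox and Tóth [1] showed that static, affine system matrices lead to a gain with dynamic, rational dependence on the scheduling signal $p$. They proposed truncating this dependence to a window $p_{t-\tau},\dots,p_t$, and they bounded the resulting covariance error. For some systems with delays, such a truncation makes no error at all. *If some window is exact, how long does it have to be, and can its existence be decided?*

To our knowledge, this question has not been considered. The forgetting results of [1], [5]–[7] are asymptotic, while the static gains of [8], [9] come from restricting the class of predictors. The closest exact results for switched and LPV systems concern nilpotent semigroups [10]. They rest on Levitzki's theorem: if all sufficiently long products of given $n\times n$ matrices vanish, then all products of length $n$ vanish. That theorem does not apply to the Kalman filter, whose closed-loop matrix itself depends on the past. An analogous question for functions of finite Markov chains goes back to [11].

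After defining the memory of the gain (Sec. II), we prove that a finite memory is at most $n-1$ under analytic dependence on a convex set with nonempty interior (Sec. III). We also show that the memory is zero or infinite when the decorrelated state matrix is invertible, as assumed in [1]. Next, we show that the longest finite memory of an $n$-state switched system is $2^{\Theta(n)}$ (Sec. IV). Hence, affine LPV and switched systems behave very differently here, although their deterministic realization theories are equivalent [12]. Lastly, we determine the complexity of the decision problem for switched systems with zero initial state (Sec. V).

## II. Preliminaries

### Notation

A *word* $\alpha=a_1\cdots a_k$ is a finite, possibly empty, sequence of scheduling values in chronological order. Its length is $|\alpha|=k$, and a *factor* is a contiguous subword. The column space of $X$ is $\operatorname{im}X$, and $e_i$ is the $i$-th unit vector. All covariance matrices $P,P'$ are positive semidefinite.

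### A. The LPV-SS representation with general noise

As in [1], consider

$$
\begin{aligned}
x_{t+1}&=A_{p_t}x_t+B_{p_t}u_t+G_{p_t}w_t,\\
y_t&=C_{p_t}x_t+D_{p_t}u_t+H_{p_t}v_t,
\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^n$ and $p_t\in\mathbb P$. The matrices are affine combinations of bounded basis functions $\psi^{[i]}(p_t)$. The pair $(w_t,v_t)$ is zero-mean white Gaussian noise with covariance $\Sigma$. For $a\in\mathbb P$, write

$$
\begin{bmatrix}Q_a&S_a\\S_a^\top&R_a\end{bmatrix}
=\operatorname{diag}(G_a,H_a)\,\Sigma\,\operatorname{diag}(G_a,H_a)^\top .
$$

Throughout, $R_a\succ0$ for all $a$. The input $u$ does not affect the gain. We call (1) *switched* if $\mathbb P$ is finite. Any assignment of matrices to finitely many modes is affine once the modes are placed at the vertices of a simplex.

Let $A_\alpha=A_{a_k}\cdots A_{a_1}$. The unobservable subspace is $\mathcal N=\bigcap_{a,\alpha}\ker C_aA_\alpha$, and $\Pi$ denotes a matrix with kernel $\mathcal N$.

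### B. The innovation form

The gain and the prior covariance are $K_t=K_{p_t}(P_t)$ and $P_{t+1}=\Phi_{p_t}(P_t)$, where [1, Lem. 1]

$$
\begin{aligned}
\Omega_a(P)&=C_aPC_a^\top+R_a,\\
K_a(P)&=(A_aPC_a^\top+S_a)\,\Omega_a(P)^{-1},\\
\Phi_a(P)&=A_aPA_a^\top+Q_a-K_a(P)\Omega_a(P)K_a(P)^\top .
\end{aligned}\tag{2}
$$

The closed-loop matrix is $F_a(P)=A_a-K_a(P)C_a$. Define

$$
\bar A_a=A_a-S_aR_a^{-1}C_a,\qquad \bar Q_a=Q_a-S_aR_a^{-1}S_a^\top,\qquad M_a=C_a^\top R_a^{-1}C_a,
$$

and $P^+=P(I+M_aP)^{-1}$. The usual decorrelation of the noise [2, Ch. 5] gives

$$
\begin{aligned}
\Phi_a(P)&=\bar A_aP^+\bar A_a^\top+\bar Q_a,\\
K_a(P)&=(S_a+\bar A_aP^+C_a^\top)R_a^{-1},\\
F_a(P)&=\bar A_a(I+PM_a)^{-1}.
\end{aligned}\tag{3}
$$

These maps extend to words by

$$
\Phi_{\alpha\beta}=\Phi_\beta\circ\Phi_\alpha,\qquad F_{\alpha\beta}(P)=F_\beta(\Phi_\alpha(P))\,F_\alpha(P).\tag{4}
$$

**Lemma 1.** *For all $P,P'$, all words $\alpha$ and all $a\in\mathbb P$,*

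$$
\Phi_\alpha(P)-\Phi_\alpha(P')=F_\alpha(P')(P-P')F_\alpha(P)^\top,\tag{5}
$$

$$
K_a(P)-K_a(P')=F_a(P')(P-P')C_a^\top\Omega_a(P)^{-1}.\tag{6}
$$

*Moreover, the subspace $E_\alpha=\operatorname{im}F_\alpha(P)$ does not depend on $P$.* ∎

*Proof:* See Appendix. □

Combining (5) and (6), the two gains after a word $\alpha$ satisfy

$$
K_a(\Phi_\alpha(P))-K_a(\Phi_\alpha(P'))
=F_{\alpha a}(P')(P-P')F_\alpha(P)^\top C_a^\top\Omega_a(\Phi_\alpha(P))^{-1}.\tag{7}
$$

### C. The memory of the gain

For a set $\mathcal P$ of covariances, the *memory* $\mu(\mathcal P)$ is the smallest $\tau\ge0$ such that (7) vanishes for all $P,P'\in\mathcal P$, all $a\in\mathbb P$ and all $|\alpha|\ge\tau$. If there is no such $\tau$, then $\mu(\mathcal P)=\infty$. Three sets are of particular interest.

- $\mathcal P_0$ consists of all $\Phi_\alpha(0)$ and corresponds to the convention $x_{t_0}=0$ of [1]. Here $\mu\le\tau$ means that restarting (2) from zero at time $t-\tau$ gives $K_t$ exactly.
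- $\mathcal P_\infty$ consists of the limits of $\Phi_{p_{t_0}\cdots p_{-1}}(0)$ as $t_0\to-\infty$. Here $\mu\le\tau$ means that the steady-state gain is a function of $p_{t-\tau},\dots,p_t$.
- $\mathcal P_{\rm all}$ consists of all covariances. Here $\mu\le\tau$ means that the truncation is exact for every initialization.

Our upper bounds hold for every $\mathcal P$, and our lower bounds hold for each of these three sets. Removing the oldest letters of a word one at a time shows that

$$
\mu(\mathcal P_0)=\sup_{b\in\mathbb P}\ \mu\big(\{\Phi_b(0),0\}\big).\tag{8}
$$

## III. Short Memory under Analytic Dependence

We call the dependence *analytic* if $\mathbb P$ is convex with nonempty interior, and the $\psi^{[i]}$ are continuous on $\mathbb P$ and real analytic in its interior. This includes affine dependence on a box.

**Theorem 1.** *Let $\mathcal P$ be any set of covariances.*

*(i) If the dependence is analytic, then $\mu(\mathcal P)\le n-1$ or $\mu(\mathcal P)=\infty$. The memory is finite if and only if*

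$$
\Pi\big(\Phi_\alpha(P)-\Phi_\alpha(P')\big)=0\quad\text{for all }P,P'\in\mathcal P\text{ and }|\alpha|=n.\tag{9}
$$

*(ii) If every $\bar A_a$ is invertible, then $\mu(\mathcal P)\in\{0,\infty\}$, for arbitrary $\mathbb P$ and $\psi^{[i]}$.* ∎

The proof has two parts. We first show that the closed-loop products stop losing rank within $n$ steps. We then show that, from that point on, two filters cannot merge unless their gains already agree.

**Lemma 2.** *Under analytic dependence there are integers $\ell,r,d\ge0$ with $\ell+r\le n$ and the following property. For each length there is a dense set of words, called regular, all of whose factors $\beta$ with $|\beta|\ge\ell$ satisfy*

$$
\dim E_\beta=r,\qquad \dim(\mathcal N\cap E_\beta)=d.
$$
∎

*Proof:* The matrices $F_\beta(0)$ and $\Pi F_\beta(0)$ are analytic in $\beta$ on the connected interior of $\mathbb P^{|\beta|}$. Each therefore has maximal rank on an open dense set. Call a word regular if both ranks are maximal for all its factors. This is a finite intersection of open dense conditions.

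Let $r_k$ be the maximal rank of $F_\beta(0)$ over $|\beta|=k$. For a regular word $a\beta b$ with $|\beta|=k$, put

$$
X=F_a(0),\qquad Y=F_\beta(\Phi_a(0)),\qquad Z=F_b(\Phi_{a\beta}(0)).
$$

By (4) and Lem. 1, the matrices $Y$, $YX$, $ZY$ and $ZYX$ have ranks $r_k$, $r_{k+1}$, $r_{k+1}$ and $r_{k+2}$. Frobenius' rank inequality gives

$$
0\le r_{k+1}-r_{k+2}\le r_k-r_{k+1}.
$$

Hence, starting from $r_0=n$, the ranks decrease strictly up to some index $\ell$ and then remain at a value $r\le n-\ell$.

Now let $\beta$ be regular with $|\beta|\ge\ell$, and let $\gamma$ be its suffix of length $\ell$. Then $E_\beta\subseteq E_\gamma$ by (4), and the dimensions agree, so $E_\beta=E_\gamma$. Finally,

$$
\dim(\mathcal N\cap E_\gamma)=r-\operatorname{rank}\Pi F_\gamma(0)
$$

is the same for all regular $\gamma$ of length $\ell$. □

In case (ii), the conclusion of Lem. 2 holds by (3) with $\ell=0$, $r=n$ and every word regular. The continuity arguments below are then unnecessary. In both cases:

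$$
\text{if }\alpha\beta\text{ is regular and }|\alpha|\ge\ell,\text{ then }F_\beta(\Phi_\alpha(P))\text{ maps }E_\alpha\text{ bijectively onto }E_{\alpha\beta}.\tag{10}
$$

**Lemma 3.** *In either case of Thm. 1, let $\mu(\{P,P'\})<\infty$ and write $\Delta_\alpha=\Phi_\alpha(P)-\Phi_\alpha(P')$. Then $\operatorname{im}\Delta_\alpha\subseteq\mathcal N$ for all $|\alpha|\ge\ell$.* ∎

*Proof:* Write $P_\alpha=\Phi_\alpha(P)$ and $P'_\alpha=\Phi_\alpha(P')$. By (5), $\operatorname{im}\Delta_\alpha\subseteq E_\alpha$.

First, let $|\alpha|\ge\max\{\ell,\mu(\{P,P'\})\}$. Applying (7) to $P_\alpha$ and $P'_\alpha$ gives

$$
F_{\beta a}(P'_\alpha)\,\Delta_\alpha F_\beta(P_\alpha)^\top C_a^\top=0\quad\text{for all }\beta,a.
$$

For regular $\alpha\beta a$, the first factor is injective on $E_\alpha$ by (10). Therefore,

$$
C_aF_\beta(P_\alpha)\Delta_\alpha=0,
$$

and by continuity this holds without regularity. Since $F_a=A_a-K_aC_a$, induction on $|\beta|$ now yields $F_\beta(P_\alpha)\Delta_\alpha=A_\beta\Delta_\alpha$. Thus $C_aA_\beta\Delta_\alpha=0$ for all $a$ and $\beta$, that is, $\operatorname{im}\Delta_\alpha\subseteq\mathcal N$.

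Next, we descend in length. Suppose that the claim holds at length $k+1$, where $k\ge\ell$. Let $\alpha a$ be regular with $|\alpha|=k$, and put $F=F_a(P_\alpha)$ and $F'=F_a(P'_\alpha)$.

On $\mathcal N$, the map $F'$ equals $A_a$, and $A_a\mathcal N\subseteq\mathcal N$. So $F'$ maps $\mathcal N\cap E_\alpha$ injectively into $\mathcal N\cap E_{\alpha a}$. Both spaces have dimension $d$, so this map is onto. Together with (10), this shows that

$$
x\in E_\alpha,\quad F'x\in\mathcal N\quad\Longrightarrow\quad x\in\mathcal N.\tag{11}
$$

Also by (10), $\operatorname{rank}F\Delta_\alpha=\operatorname{rank}\Delta_\alpha$, and hence $\operatorname{im}(\Delta_\alpha F^\top)=\operatorname{im}\Delta_\alpha$. From $\Delta_{\alpha a}=F'\Delta_\alpha F^\top$ we obtain

$$
F'\operatorname{im}\Delta_\alpha=\operatorname{im}\Delta_{\alpha a}\subseteq\mathcal N.
$$

By (11), $\Pi\Delta_\alpha=0$. Continuity extends this to every word of length $k$. □

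We can now complete the proof of Thm. 1. If the memory is finite, then Lem. 3 and (6) give $\mu(\mathcal P)\le\ell$. This proves (ii), and it proves the bound in (i) when $r\ge1$. If $r=0$, then $\ell\ge1$ and $F_\beta=0$ for all $|\beta|\ge\ell$, by continuity. In that case (7) gives $\mu(\mathcal P)\le\ell-1\le n-1$.

Condition (9) is necessary by Lem. 3. Conversely, each $F_a(\cdot)$ preserves $\mathcal N$, so (5) propagates (9) to all longer words. Then (6) shows that the memory is finite. □

By (8), for $\mathcal P_0$ it suffices to check the single analytic identity

$$
\Pi\big(\Phi_{b\alpha}(0)-\Phi_\alpha(0)\big)=0,\qquad |\alpha|=n.
$$

In exact arithmetic, one word $b\alpha$ drawn from a probability density therefore decides finiteness almost surely.

**Example 1.** The bound $n-1$ is attained. For $n\ge2$, let $\mathbb P=[1,2]$, $C_a=H_a=I$, $G_a=aI$ and $\Sigma=I$. Let $A$ be the shift, with $Ae_i=e_{i+1}$ and $Ae_n=0$. Starting from zero, the covariance stays diagonal, with entries

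$$
\pi^1_{t+1}=p_t^2,\qquad \pi^{i+1}_{t+1}=p_t^2+\frac{\pi^i_t}{1+\pi^i_t}.
$$

The closed-loop matrices are strictly lower triangular. Hence $E_\alpha=\{0\}$ for $|\alpha|\ge n$, and the memory is finite. The $(n,n-1)$ entry of $K_t$ is $\pi_t^{n-1}/(1+\pi_t^{n-1})$, which is strictly increasing in $p_{t-n+1}$. So $\mu=n-1$ for all three sets of Sec. II-C.

## IV. Exponential Memory under Switching

Without analyticity, the words of maximal rank need not be dense, and the bound of Thm. 1 fails by an exponential margin.

**Theorem 2.** *Let $m_n=\binom{2n}{n}$ and $L=m_n(m_n-1)/2$, so that $L<16^n$.*

*(i) For every system (1) and every $\mathcal P$, either $\mu(\mathcal P)\le L$ or $\mu(\mathcal P)=\infty$.*

*(ii) For every $n\ge3$, there is a stable switched system with $\mu=2^{n-1}-1$.*

*(iii) For every $k\ge3$, there is a stable system with two modes, one output and $n=3k+1$ states such that $2^k-3\le\mu<\infty$.*

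*Statements (ii) and (iii) hold for each of $\mathcal P_0$, $\mathcal P_\infty$ and $\mathcal P_{\rm all}$.* ∎

### A. The upper bound

We combine the classical Grassmannian description of Riccati maps (see, e.g., [13]) with a chain argument of the kind used for definite automata [14]. Let $\varphi(P)\in\mathbb R^{m_n}$ collect the $n\times n$ minors of $\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$. Up to sign, these are the minors of $P$ of all orders, including the empty minor $1$.

**Lemma 4.** *For each $a$, there are a matrix $T_a$, a linear matrix-valued map $\Lambda_a$ and a linear functional $\delta_a$ such that, for all $P$,*

$$
\delta_a(\varphi(P))=\det(I+M_aP)>0,
$$

$$
\varphi(\Phi_a(P))=\frac{T_a\varphi(P)}{\delta_a(\varphi(P))},\qquad
K_a(P)=\frac{\Lambda_a(\varphi(P))}{\delta_a(\varphi(P))}.
$$
∎

*Proof:* Apply the Cauchy–Binet formula to

$$
\begin{bmatrix}I&0\\M_a&I\end{bmatrix}\begin{bmatrix}P\\I\end{bmatrix}
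=\begin{bmatrix}P^+\\I\end{bmatrix}(I+M_aP).
$$

It shows that $\det(I+M_aP)\,\varphi(P^+)$ is linear in $\varphi(P)$. This vector contains the determinant itself and the entries of $\det(I+M_aP)P^+$. By (3), this gives $\delta_a$ and $\Lambda_a$.

Again by Cauchy–Binet, $X\mapsto\bar A_aX\bar A_a^\top$ acts linearly on $\varphi(X)$. So does $X\mapsto X+\bar Q_a$, which is left multiplication of $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ by $\left[\begin{smallmatrix}I&\bar Q_a\\0&I\end{smallmatrix}\right]$. Composing the three linear maps gives $T_a$. □

Let $U_a=T_a\otimes T_a$ and $U_\alpha=U_{a_k}\cdots U_{a_1}$. Define the linear map $\Gamma_a$ by

$$
\Gamma_a(\xi\otimes\eta)=\Lambda_a(\xi)\delta_a(\eta)-\Lambda_a(\eta)\delta_a(\xi).
$$

By Lem. 4, the difference (7) vanishes exactly when $\Gamma_aU_\alpha(\varphi(P)\otimes\varphi(P'))=0$. Consider the increasing subspaces

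$$
V_k=\{\zeta:\ \Gamma_aU_\alpha\zeta=0\text{ for all }a\text{ and all }|\alpha|\ge k\}.
$$

They satisfy $V_{k+1}=\bigcap_bU_b^{-1}(V_k)$, so the chain is constant once two consecutive terms agree. The space $V_0$ contains the symmetric tensors, whose codimension is $L$. Hence $V_k=V_L$ for all $k\ge L$, which proves Thm. 2(i).

### B. Many modes

**Example 2.** Let $N=2^{n-1}$. Let $J_1,\dots,J_N$ be all the symmetric tridiagonal $n\times n$ matrices with diagonal entries $3$ and adjacent entries $\pm1$. Each satisfies $J_c\succ I$. Take $\Sigma=I$ and $H_c=I$, and for the modes $c=1,\dots,N-1$ set

$$
C_c=J_c^{1/2},\qquad G_c=J_{c+1}^{-1/2},\qquad A_c=J_{c+1}^{-1}e_1e_n^\top .
$$

Add two modes with $A=0$ and $C=I$, one with $Q=I$ and one with $Q=2I$. Then $I$ and $2I$ belong to all three sets of Sec. II-C. The system is stable because $\|A_c\|_2<1$.

For two modes $c,c'\le N-1$, (3) gives

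$$
F_{cc'}(0)=\big[e_n^\top(J_{c+1}+J_{c'})^{-1}e_1\big]\,A_{c'} .
$$

The corner entry of the inverse of a tridiagonal matrix is, up to sign, the product of the subdiagonal entries divided by the determinant. Here it is nonzero exactly when the two sign patterns agree, that is, when $c'=c+1$.

Every closed-loop matrix has rank at most one, so a product is nonzero exactly when all products of adjacent factors are nonzero. By Lem. 1, a nonempty word therefore has $F_\alpha\ne0$ exactly when it is a factor of $1\,2\cdots(N-1)$. Thus $\mu\le N-1$ by (7).

Conversely, take $\alpha a=1\,2\cdots(N-1)$, $P=2I$ and $P'=I$. For some nonzero vectors $\xi$ and $\eta$,

$$
F_{\alpha a}(I)F_\alpha(2I)^\top=\xi\,\big[e_n^\top(I+J_1)^{-1}(I+2J_1)^{-1}e_n\big]\,\eta^\top\neq0 .
$$

As $C_a$ is invertible, (7) is nonzero. Hence $\mu=N-1$, which proves Thm. 2(ii).

### C. Two modes and one output

Let $\mathbb P=\{-1,1\}$, on which every function is affine. Consider a function of the last $k+1$ scheduling values of the form

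$$
f_t=\sum_{j=0}^{J}\prod_{i=0}^{k}g_{j,i}(p_{t-i}),\qquad g_{0,i}\equiv1\ \text{ for }i\ge1.\tag{12}
$$

We realize $f_t$ as the coefficient of a moving average. Take independent scalar noises $w_t,v_t$ of unit variance, and define the system

$$
\begin{aligned}
s^{j,1}_{t+1}&=g_{j,k}(p_t)\,w_t, &&0\le j\le J,\\
s^{j,i+1}_{t+1}&=g_{j,k-i}(p_t)\,s^{j,i}_t, &&0\le j\le J,\ \ 1\le i<k,\\
z_{t+1}&=s^{0,k}_t,\\
y_t&=z_t+\textstyle\sum_{j=0}^Jg_{j,0}(p_t)\,s^{j,k}_t+v_t .
\end{aligned}\tag{13}
$$

It has $(J+1)k+1$ states. Every product of $k+1$ of its state matrices vanishes, so it is stable.

**Lemma 5.** *Suppose that $f$ takes exactly the values $0$ and $1$. Let $\rho\le\infty$ be the supremum, over all scheduling trajectories, of the number of consecutive instants with $f_t=1$. Then, for each of the three sets of Sec. II-C, system (13) satisfies*

$$
\rho-1\le\mu\le\rho+k .
$$
∎

*Proof:* Start at time $t_0$ with any covariance. For $t\ge t_0+k$,

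$$
y_t=z_t+f_tw_{t-k}+v_t,\qquad z_{t+1}=w_{t-k}.
$$

The states $s_t^{j,i}$ are multiples of $w_{t-1},\dots,w_{t-k}$. These noises are independent of $z_t$ and of all earlier outputs. Let $\pi_t$ be the prediction error variance of $z_t$. The innovation has variance $1+f_t^2+\pi_t$, and the only component of $x_{t+1}$ correlated with it is $z_{t+1}$. So the only possibly nonzero entry of $K_t$ is

$$
\kappa_t=\frac{f_t}{1+f_t^2+\pi_t},\qquad\text{and}\qquad \pi_{t+1}=1-f_t\kappa_t .\tag{14}
$$

Whenever $f_t=0$, we have $K_t=0$, and $P_{t+1}$ is determined by $p_{t-k},\dots,p_t$ alone. We call this a *reset*. A reset occurs within any $\rho+1$ consecutive instants from $t_0+k$ onward, so $\mu\le\rho+k$.

After a reset, (14) becomes $\kappa_t=f_t/(3-\kappa_{t-1})$. Therefore $\kappa_t=c_h$, where $h$ is the length of the current run of ones of $f$, and

$$
c_0=0,\qquad c_{h+1}=\frac1{3-c_h}.
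$$

This sequence is strictly increasing, so the gain determines $h$.

Fix an integer $h$ with $2\le h\le\rho$, and a trajectory with $f=1$ on $[t-h+1,t]$. Form a second trajectory by overwriting the $k+1$ samples ending at $t-h+1$ with a window on which $f=0$. Precede both trajectories by an earlier reset. Their covariances at time $t-h+2$ then lie in both $\mathcal P_0$ and $\mathcal P_\infty$.

The trajectories agree on $[t-h+2,t]$. Their runs ending at $t$ have lengths at least $h$ and at most $h-1$, respectively. Their gains therefore differ, and $\mu\ge h-1$. □

**Example 3.** Let $\sum_{i\in\mathcal I}X^i$ be a primitive polynomial of degree $k\ge3$ over $\mathbb F_2$. Such polynomials exist in every degree, and every nonzero solution of the recurrence $\sum_{i\in\mathcal I}b_{t-i}=0$ runs through all $2^k-1$ nonzero register states in one cycle [15].

Some $i_0\in\{0,\dots,k\}$ is missing from $\mathcal I$. Otherwise the polynomial would divide $X^{k+1}-1$, and the period would be at most $k+1<2^k-1$. Put

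$$
f_t=\frac12+\frac12\prod_{i\in\mathcal I}p_{t-i}-\prod_{\substack{0\le i\le k\\ i\ne i_0}}\frac{1+p_{t-i}}2 .
$$

This has the form (12) with $J=2$, so $n=3k+1$.

With $p_t=(-1)^{b_t}$, the first two terms are the indicator that the recurrence holds. The last term removes exactly two windows that satisfy it: the zero window, and the window whose only nonzero bit is $b_{t-i_0}$. The first removal excludes the zero solution, and the second cuts the long cycle once. Hence $\rho=2^k-2$, and Lem. 5 proves Thm. 2(iii). □

Three features of this example are worth noting.

1. Its optimal predictor satisfies $\hat y_{t+1}=\kappa_t(y_t-\hat y_t)$. It is therefore a finite autoregression with scheduling-dependent coefficients, whose exact lag is $2^k-2$.
2. For $k\ge4$, its affine extension to $\mathbb P=[-1,1]$ has infinite memory by Thm. 1, because $2^k-3>n-1$. Finite memory cannot be verified at the vertices.
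3. Analyticity in Thm. 1 cannot be weakened to smoothness. Give the constant term of $f$ its own chain in (13), so that $n=4k+1$. In the chains $j\ge1$, replace each weight $g$ by $g(1)\psi^++g(-1)\psi^-$, where $\psi^\pm$ is smooth on $[-1,1]$, equals $1$ at $\pm1$, and vanishes for $\pm p\le0$. The new $f_t$ is a scalar multiple of the old one evaluated at the signs of the window. Resets still occur within any $\rho+1$ instants, so the memory remains finite and at least $2^k-3$.

## V. Deciding Finite Memory

For switched systems, a short test such as (9) is not to be expected.

**Theorem 3.** *Given a switched system (1) with rational matrices, deciding whether $\mu(\mathcal P_0)<\infty$ is PSPACE-complete. Hardness holds for stable systems with two modes and one output, and also for $\mathcal P_\infty$ and $\mathcal P_{\rm all}$.* ∎

### A. Membership

By (8) and Thm. 2(i), the memory is infinite exactly when (7) is nonzero for $P=\Phi_b(0)$, $P'=0$ and some $a$, $b$ and $\alpha$ with $|\alpha|\ge L$.

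We may require $|\alpha|<2L$. Indeed, the subspaces

$$
W_j=\{\zeta:\ \Gamma_aU_\beta\zeta=0\text{ for all }a\text{ and all }|\beta|<j\}
$$

decrease, contain the symmetric tensors, and satisfy $W_{j+1}=W_1\cap\bigcap_bU_b^{-1}(W_j)$. They are therefore constant from $j=L$ onward. Hence, if (7) vanishes at the lengths $L,\dots,2L-1$, it vanishes at all greater lengths.

A nondeterministic algorithm guesses a prime $q$ of polynomial bit length that divides no denominator of the data. It guesses $b$, $\alpha$ and $a$ one letter at a time, counts the length, and runs both recursions (2) modulo $q$. It rejects if it meets a singular $\Omega$. It accepts if $L\le|\alpha|<2L$ and the final gains differ. This takes polynomial space.

If the algorithm accepts, all inversions commute with reduction modulo $q$, so the rational gains differ. Conversely, suppose that a witness exists. By Lem. 4, the $O(L)$ determinants of the matrices $\Omega$ and the final gain difference have at most exponentially many bits. Their numerators and the denominators of the data thus exclude at most exponentially many primes. Some prime of polynomial bit length avoids them all and leads to acceptance.

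By Savitch's theorem [16] and closure under complement, the problem is in PSPACE.

### B. Hardness

We reduce from a form of periodic satisfiability [17]. Given a 3-CNF formula $\Psi(X,X')$ with $X,X'\in\{0,1\}^m$, decide whether the directed graph with edge relation $\Psi$ has a cycle.

For completeness, we recall why this is PSPACE-hard. Pair each configuration of a deterministic polynomial-space machine with a binary clock whose range exceeds the number of configurations. Edges advance both, with halting configurations left fixed. At the last clock value, only accepting configurations have an edge, and it leads to the initial configuration with clock zero. A cycle exists exactly when the machine accepts. Auxiliary bits in $X'$ express the edge relation in 3-CNF.

By adding unused variables and repeating clauses, assume that $\Psi$ has exactly $\lambda=2m+3$ clauses $\Psi_0,\dots,\Psi_{\lambda-1}$. Identify the two modes with bits, and encode $X$ by the block

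$$
1\,1\,0\,X_1\,0\,X_2\,0\cdots X_m\,0
$$

of length $\lambda$. Take windows of length $k+1=3\lambda$. A window has *phase* $\theta\in\{0,\dots,\lambda-1\}$ if it is a factor of a concatenation of blocks and ends $\theta$ letters after the end of a block. This condition prescribes the letters at the non-data positions, so its indicator is a product of one-letter functions.

In a concatenation of blocks, the pattern $11$ occurs only at the start of a block. Hence a window has at most one phase. Moreover, if two consecutive windows both have a phase, the phase increases by one modulo $\lambda$.

Set $f=1$ if the window has a phase $\theta$ and its last two complete blocks $X,X'$ satisfy $\Psi_\theta(X,X')$. Set $f=0$ otherwise. Each clause is a disjoint union of at most three conjunctions of literals. So $f$ has the form (12) with $g_{0,0}=0$ and $J\le3\lambda$, and it takes both values. System (13) can therefore be constructed in polynomial time.

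While the phase runs from $0$ to $\lambda-1$, the last two complete blocks stay fixed and every clause is checked on them. Thus $f$ has arbitrarily long runs of ones exactly when the graph has arbitrarily long walks, that is, a cycle. By Lem. 5, the memory is finite exactly when there is no cycle. This proves Thm. 3. □

## VI. Conclusion

When the scheduling dependence of the Kalman gain can be truncated exactly, the required window depends strongly on the type of scheduling. Under analytic dependence on a convex set with nonempty interior, $n-1$ past samples suffice. Under switching, the longest finite memory is $2^{\Theta(n)}$, even with two modes and one output, and for zero initial state its finiteness is PSPACE-complete to decide. These results concern exact truncation and do not limit the accuracy of shorter windows. The base of the exponential for unrestricted switched systems, which lies between $2$ and $16$, remains open.

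## Appendix: Proof of Lemma 1

Drop the index $a$ and put $\Delta=P-P'$. Since $P'(I+MP')^{-1}=(I+P'M)^{-1}P'$,

$$
\begin{aligned}
P^+-P'^+&=(I+P'M)^{-1}\big[(I+P'M)P-P'(I+MP)\big](I+MP)^{-1}\\
&=(I+P'M)^{-1}\Delta\,(I+MP)^{-1}.
\end{aligned}
$$

With (3), this gives (5) for one letter, and (4) extends it to words. It also gives (6), because

$$
(I+MP)^{-1}C^\top R^{-1}=C^\top\Omega(P)^{-1}.
$$

We prove the last claim by induction on the word. It is clear for the empty word, so assume it for $\alpha$. Write $P_\alpha=\Phi_\alpha(P)$, $P'_\alpha=\Phi_\alpha(P')$, $\Delta_\alpha=P_\alpha-P'_\alpha$ and $X=C_a^\top\Omega_a(P_\alpha)^{-1}C_a$. By (6),

$$
F_a(P_\alpha)=F_a(P'_\alpha)(I-\Delta_\alpha X),
$$

and so

$$
F_{\alpha a}(P)=F_a(P'_\alpha)\big[F_\alpha(P)-\Delta_\alpha XF_\alpha(P)\big].
$$

By the induction hypothesis and (5), the columns of the bracket lie in $E_\alpha=\operatorname{im}F_\alpha(P')$. Hence $\operatorname{im}F_{\alpha a}(P)\subseteq\operatorname{im}F_{\alpha a}(P')$. Exchanging $P$ and $P'$ gives equality. □
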